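# Why the Weights Component Degrades on the Learning Plateaus of In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained for in-context learning often spend a long time on a plateau. Fu et al. (2024) found that during this time the representation of single examples, the *weights component*, becomes worse than at initialization. We ask what pushes it down, given that a model which ignores its context receives no expected gradient about the task. We prove that SGD singles out the hidden factors of the task and erases them. The examples of a sequence share one random label map, so the gradient noise is aligned with the factors. We derive the resulting drift for every smooth encoder and solve it in closed form for a linear embedding of whitened tokens. In wide models, the probe score falls to nearly zero while almost all of the representation stays in place. With a linear attention head, we obtain the exact plateau length in the limit of small learning rate. Erasure makes the plateau exponentially longer, and for orthogonal initialization its rescaled length diverges at an explicit critical learning rate. Finally, batching the same examples by position reverses the drift, which shortens the plateau without extra labels.

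## 1 Introduction

This paper concerns the hidden factor task of Fu et al. (2024). Each image has several factors, such as colour and shape. Each sequence selects one factor and a random map from its values to labels, and the model predicts every label from the examples before it. Training on this task shows a plateau followed by a transition.

**Weights and context components.** Fu et al. distinguish what a model extracts from one image (the weights component) from what it extracts from earlier examples (the context component). They measure the former by probing for the factor values. With random maps, the probe score drops *below its initial value*. They call this dysfunction and find that it correlates with plateau length.

Their explanation is that the model has no incentive to improve the representation before it can use the context. This accounts for a score that stays constant. We ask: *why does the score fall, what is lost, and how much training time does the loss cost?*

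**Key observations.** A sequence is a small supervised dataset. One SGD step moves the readout towards that sequence's labels, using the features that carry the hidden factor. The next step sees a different map, so the resulting predictions are errors, and the encoder shrinks the features that produced them. This effect accumulates. We show that it is selective: *the plateau removes the features that the context component will need.*

**Break through the learning plateaus.** If consecutive steps see different examples with the same map, the readout's predictions are useful and the encoder is rewarded. Transposing the batches achieves this. Unlike the three remedies of Fu et al., it needs neither fixed-label data nor factor annotations.

**Contributions.** **a)** We compute the drift of any smooth encoder on the plateau under three batch orders (Theorem 4.1). **b)** We solve it for a linear embedding and prove selective erasure (Theorem 4.3). **c)** We determine the plateau length and show that erasure increases it exponentially (Theorem 4.5). **d)** We prove that the transposed order learns the factors (Theorem 5.1).

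## 2 Related works

**Plateaus of in-context learning.** Reddy (2024) and Zhang et al. (2025) explain plateaus through population gradients of products of small parameters. Our attention head is a model of this kind. Gopalani and Hu (2025) observe representation collapse on plateaus, and Sahasrabudhe (2026) observes that gradient noise prolongs a plateau. These two findings are empirical.

**Drift caused by SGD noise.** Blanc et al. (2020) and Li et al. (2022) describe the slow motion of SGD along a manifold of minimizers. For independent batches, the limit in Theorem 4.1 is an instance of that theory. We prove it directly because we also need dependent batches. Corollary 4.2 is a Noether flow in the sense of Ziyin et al. (2024). Chen et al. (2023) show that noise can collapse units.

To our knowledge, the selective erasure of task factors, its exact trajectory, and its exponential effect on plateau length are new. Independent label noise does not produce them in our model.

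**Several steps on one task.** Nichol et al. (2018) observed that consecutive steps on one task reward agreement between gradients. This is the last term of equation (2) below. Collins et al. (2022) prove that federated averaging with at least two local steps learns a shared linear representation, while one full-batch step can fail to learn it. We show that one step on sampled tasks destroys a representation that is already present. Their theorem takes the true representation dimension and a nearly orthonormal initialization. Theorem 5.1 needs neither.

## 3 Theoretical Design

### 3.1 Dataset Construction

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Images $x$ follow a distribution on a finite set. Each factor $e\in E$ has a value $v^{(e)}_x$ that is uniform on $[q]$, with $q\ge2$. Factors may be dependent. Put $r=|E|(q-1)$. For a label $y$ with one-hot vector $\mathbf y$, put $\bar y=\mathbf y-\mathbf 1/q$.

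**Definition 3.1.** To generate a sequence of length $L\ge2$, independently draw a uniform hidden factor $e_h\in E$, a bijection $m:[q]\to[q]$ from $\mathbb P(m)$, and i.i.d. images $x_1,\dots,x_L$. Set $y_i=m(v^{(e_h)}_{x_i})$. We assume that $\mathbb P(m)$ is *balanced*: $m(v)$ is uniform for every $v$.

Uniform $\mathbb P(m)$ gives the setting $D_{\rm rnd}$ of Fu et al.

### 3.2 Analysis

For an encoder $h(x)\in\mathbb R^k$, define its second moment, between-class covariance and *factor energy* by

$$G=\mathbb E[hh^\top],\qquad B=\frac1{|E|}\sum_{e\in E}\operatorname{Cov}\big(\mathbb E[h\mid v^{(e)}]\big),\qquad \beta=\operatorname{tr}B.$$

**Proposition 3.2.** We have $\mathbb E[\bar y_i\mid x_i]=0$. Within one sequence,

$$\mathbb E\big[\langle\bar y_i,\bar y_j\rangle\,h(x_i)h(x_j)^\top\big]=\begin{cases}\frac{q-1}{q}\,G,& i=j,\\[2pt] \frac1q\,B,& i\ne j.\end{cases}\tag{1}$$

Moreover $0\preceq B\preceq G$ and $\operatorname{rank}B\le r$. If $G\succ0$, then $\operatorname{tr}(G^{-1}B)\le q-1$.

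Thus the expected loss of a context-free model does not depend on the factors, but its gradient noise does.

### 3.3 Evaluation framework

**Weights comp. score.** For a ridge parameter $\sigma\ge0$, let

$$w_\sigma=\frac1{q-1}\operatorname{tr}\Big[B\big(G+\tfrac{\sigma\operatorname{tr}G}{k}I\big)^{-1}\Big]\in[0,1].$$

This is one minus the optimal objective of a ridge probe, averaged over the factors and over an orthonormal basis of centred functions of each factor.

**Plateau length.** Let $\mathcal L$ be the population cross-entropy, averaged over positions. Chance level is $\log q$. The plateau length $N_\ell$ is the first step at which $\mathcal L\le\log q-\ell$.

### 3.4 Model and training detail

The logits are $Uh_\theta(x_i)$, where $h_\theta$ is smooth in $\theta$ and $U\in\mathbb R^{q\times k}$ starts at zero. Section 4.3 adds a context component. We run SGD with learning rate $\eta$ on the mean cross-entropy of $n=bL$ examples. Steps are grouped into *blocks* of $L$, and we compare three orders.

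| Order | Step $j$ of a block uses | $(\alpha,\omega)$ |
|---|---|---|
| Row | all positions of $b$ fresh sequences | $(1,0)$ |
| Scattered | position $j$ of $n$ fresh sequences | $(0,0)$ |
| Column | position $j$ of $n$ sequences drawn once for the block | $(1,1)$ |

Row order is standard training. Scattered order is a control. The constants $\alpha,\omega$ are used below. All three orders have the same expected loss over a block. We measure $N$ steps in the slow time

$$t=\gamma\eta^2N,\qquad \gamma=\frac{L-1}{qn},\qquad\text{and put}\quad \varepsilon=\frac{q-1}{L-1}.$$

**The whitened model.** Fu et al. tokenize images with a frozen VAE. Accordingly, let $\phi(x)\in\mathbb R^d$ be any frozen tokenizer with $\mathbb E[\phi\phi^\top]=I$, and let $M$ be its between-class covariance. The whitened model uses the normalized embedding

$$h(x)=W\phi(x)/|W|.$$

The initial matrix $W_0\in\mathbb R^{k\times d}$ has rank $k$, norm $|W_0|=1$ and condition number $\kappa$. We write $w_{\rm init}$ for its score at $\sigma=0$.

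## 4 Learning plateaus and weights component

### 4.1 Drift on the plateau

Every point with $U=0$ is stationary for $\mathcal L$, so population gradient descent never moves. To describe SGD, let $S(\theta)$ be the solution of the Lyapunov equation $GS+SG=B$, and consider

$$\dot\theta=-\frac\varepsilon4\nabla\operatorname{tr}G-\frac\alpha2\langle S,\nabla G\rangle+\frac\omega4\nabla\beta,\qquad\theta(0)=\theta_0.\tag{2}$$

Here $\langle S,\nabla G\rangle$ has coordinates $\operatorname{tr}(S\,\partial_iG)$.

**Theorem 4.1.** Suppose (2) has a solution on $[0,T]$ with $G\succ0$. There are $c,C>0$ such that, for small $\eta$, with probability at least $1-\exp(-c\eta^{-1/5})$,

$$|U_N|\le2\eta^{2/5},\qquad|\theta_N-\theta(\gamma\eta^2N)|\le C\eta^{1/5}\qquad\text{for all }N\le T/(\gamma\eta^2).$$

The same holds if the logits contain a context-dependent term that does not involve $U$ and is $O(\eta^{3/2})$ together with its $\theta$-gradient.

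**Corollary 4.2.** Let $h=W\varphi_\vartheta(x)$ for any smooth network $\varphi_\vartheta$, with both $W$ and $\vartheta$ trained. Along (2),

$$\frac{d}{dt}WW^\top=-\varepsilon G-(\alpha-\omega)B.$$

In row order, therefore, $\int_0^TB\,dt\preceq W_0W_0^\top$, whatever the values of $T$ and $L$.

The term $\varepsilon G$ is the usual effect of label noise, and it vanishes as $L\to\infty$. The term $B$ appears only in row order. It shrinks each feature direction according to how strongly that direction separates the classes.

### 4.2 Dysfunction of weights component

In the whitened model, $S$ turns out to be conserved in row order. This makes (2) exactly solvable. Subscript $0$ on a matrix denotes its initial value.

**Theorem 4.3.** In the whitened model, scattered order gives $W(t)=W_0$. Row order gives

$$W(t)=\frac{e^{-tS_0}W_0}{\sqrt{Z(t)}},\qquad Z(t)=\operatorname{tr}(e^{-2tS_0}G_0),\tag{3}$$

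with the following properties.

**(a)** The factor energy is $\beta(t)=-Z'(t)/Z(t)$, and it is nonincreasing.

**(b)** Put $\delta(t)=\kappa^3r(5+\log t)/(4k)$. If $t\ge1$, $\delta(t)\le\frac12$ and $\sigma>0$, then

$$w_\sigma(t)\le\frac{2\kappa^2|E|}{\sigma t},\qquad \mathbb E|h_t(x)-h_0(x)|^2\le2\delta(t).$$

**(c)** If $\kappa=1$ and $r_0=\operatorname{rank}B_0<k$, then $W(t)$ converges exponentially to a multiple of $PW_0$, where $P$ is the orthogonal projection onto $\ker B_0$. In the limit, all class means of every factor coincide.

**The erasure is selective.** Recall that $\mathbb E|h|^2=1$. Fix $\kappa,\sigma,q$ and $|E|$, and take $t$ large with $\log t\ll k$. By (b), the score is nearly zero although the representation is nearly unchanged. This holds even if every factor could initially be decoded without error. The limit in (c) is the mean projection used deliberately for concept erasure (Haghighatkhah et al., 2022; see also Belrose et al., 2023).

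A time-averaged version needs no whitening and no bound on a condition number.

**Proposition 4.4.** Let $h=W\phi(x)$ with $0\prec\Sigma=\mathbb E[\phi\phi^\top]\preceq I$. Let $W_0$ have rank $k$ and $\|W_0\|\le1$. Scattered order gives $W^{\rm sc}(t)=W_0e^{-\varepsilon t\Sigma/2}$. Row order satisfies

$$\int_0^\infty|B(t)|^2\,dt\le q-1,\qquad|W(t)-W^{\rm sc}(t)|^2\le\frac{(q-1)t}{4}.$$

Both bounds are independent of $k$, $d$ and $L$, whereas $|W_0|^2$ can equal $k$.

### 4.3 Length of the learning plateaus

We now add a linear attention head to the whitened model. The logits at position $i$ become

$$Uh(x_i)+a_Qa_Ka_V\,\psi_i,\qquad\psi_i=\sum_{j<i}\langle h(x_j),h(x_i)\rangle\,\bar y_j.$$

The query, key and value gains all start at $a_0>0$ and are trained with the other parameters. We let $\eta\to0$ with $\Lambda=2\eta/(na_0)$ fixed, so that the head and the embedding evolve on the same time scale.

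**Theorem 4.5.** Assume $\beta(0)>0$. For each order, define $t^*$ from the solution of (2) by

$$\int_0^{t^*}\beta(t)\,dt=\Lambda,\tag{4}$$

with $t^*=\infty$ if no finite solution exists. For every sufficiently small fixed $\ell>0$, we have $\gamma\eta^2N_\ell\to t^*$ in probability. The values of $t^*$ satisfy the following.

**(a)** Scattered order has $t^{\rm sc}=\Lambda/\beta(0)$. Row order has $t^{\rm row}\ge t^{\rm sc}$, and $Z(t^{\rm row})=e^{-\Lambda}$ when $t^{\rm row}$ is finite.

**(b)** If $\Lambda\le1$ and $t^{\rm sc}\ge1$, then

$$t^{\rm row}\ge\exp\Big(\frac{2w_{\rm init}}{\kappa^5|E|}\,t^{\rm sc}-5\Big).$$

**(c)** If $\kappa=1$ and $r_0<k$, then $t^{\rm row}=\infty$ if and only if

$$\eta\ \ge\ \frac{na_0}{2}\log\frac{k}{k-r_0}.$$

**The dysfunction causes the delay.** By (4), the batch order affects the plateau only through the factor energy. The length $t^{\rm sc}$ is what an undamaged embedding would give. Part (b) shows that erasure exponentiates this length, with constants independent of width. Since $\beta(0)\le\kappa^2(q-1)/k$, the condition $\Lambda\le1$ allows $t^{\rm sc}$ to grow linearly with width.

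## 5 Breaking Through Learning Plateaus

Column order uses the same sequences, loss terms and batch size as row order. Only the grouping into steps changes.

In the whitened model, no embedding scores above $w^*=\operatorname{tr}M/(q-1)$. Assume $M\ne0$ and let $\nu$ be its smallest positive eigenvalue. Let $\Pi_t$ be the orthogonal projection onto the row space of $W(t)$, and put

$$p_0=\min\{|\Pi_0\mu|^2:\ \mu\in\operatorname{range}M,\ |\mu|=1\}.$$

For a normalized Gaussian initialization with $k\ge r$, we have $p_0>0$ almost surely.

**Theorem 5.1.** In the whitened model with column order, $G(t)=G_0$ and $\beta(t)$ is nondecreasing. Hence $t^{\rm col}\le t^{\rm sc}$. If $p_0>0$, then

$$w_\sigma(t)\ge\frac{1-e^{-\nu t}/p_0}{1+\sigma\kappa^2}\,w^*,\qquad t^{\rm col}\le\frac1\nu\log\frac2{p_0}+2\kappa^4\,\frac{w_{\rm init}}{w^*}\,t^{\rm sc}.$$

So the embedding acquires the factors while the loss is still at chance. A rotation-invariant initialization has $\mathbb E[w_{\rm init}]=(k/d)w^*$. For long plateaus and bounded $\kappa$, column order therefore gains a factor of order $d/k$ even over the undamaged control.

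## 6 Discussion

**Q1: Does the entropy of $\mathbb P(m)$ govern the dysfunction?** Among balanced distributions, it does not in this model. The $q$ cyclic shifts give the same drift and the same $t^*$ as all $q!$ maps. A small randomly chosen support is typically unbalanced, which supplies a nonzero expected gradient. This may explain the trend with entropy reported by Fu et al., but our theorems do not cover that case.

**Q2: How could the mechanism be tested in a Transformer?** It suggests three predictions that a lack of incentive does not. The decline should concentrate on factors that can be selected as $e_h$. Its onset under SGD should scale as $b/\eta^2$ steps. Its selective part should disappear when only one position of each sequence is scored.

## 7 Conclusion

A label map shared within a sequence aligns the gradient noise with the hidden factors. In the models solved here, standard batching turns this noise into erasure and an exponentially longer plateau. Batching by position turns the same noise into representation learning.

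## 8 Limitation

We analyse plain SGD with a zero initial readout, whereas Fu et al. train a deep Transformer with Adam. We ran no experiments and do not show that this mechanism dominates theirs. The closed forms require a linear embedding, and the plateau theorem uses one head with scalar gains.

All dimensions are fixed as $\eta\to0$. In particular, $t^*=\infty$ means $\eta^2N_\ell\to\infty$. Erasure at finite time is a loss of amplitude, which an exact unregularized probe could undo along (3). Finally, column order gives up the sharing of one forward pass among positions.

## A Proof of Proposition 3.2

Balance gives $\mathbb E[\bar y_i\mid x_i]=0$. Since $m$ is a bijection,

$$\langle\bar y_i,\bar y_j\rangle=\mathbf 1\big[v^{(e_h)}_{x_i}=v^{(e_h)}_{x_j}\big]-1/q.$$

This proves (1) for $i=j$. For $i\ne j$, condition on $e_h=e$ and put $\mu_v=\mathbb E[h\mid v^{(e)}=v]$ and $\mu=\mathbb Eh$. The expectation is

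$$q^{-2}\sum_v\mu_v\mu_v^\top-q^{-1}\mu\mu^\top=B_e/q,\qquad B_e=\operatorname{Cov}(\mathbb E[h\mid v^{(e)}]).$$

Each $B_e$ has rank at most $q-1$, and $0\preceq B_e\preceq G$ by the law of total variance. Hence $\operatorname{tr}(G^{-1}B_e)\le q-1$. Averaging over $e$ finishes the proof. ∎

## B Proof of Theorem 4.1

### B.1 Proof Sketch

The readout fluctuates at scale $\sqrt\eta$ and drives the encoder through $U^\top U$. We remove this fast variable with a quadratic corrector, following the perturbed test function method (Kushner, 1984). What remains is an Euler scheme for (2) plus a small martingale.

### B.2 One block

Choose a compact neighbourhood of the ODE path on which $G\succ0$. Stop at the first block boundary where $|U|>\eta^{2/5}$, or $|\theta_N-\theta(t)|$ exceeds a small fixed radius, or $t>T$. All constants below are uniform until this time. Put $\rho=|U|+\sqrt\eta$, and let $\partial$ denote the derivative in one coordinate $\theta^i$.

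For step $j$, let $\xi_j$ and $\hat G_j$ be the batch means of $\bar yh^\top$ and $hh^\top$. Let $\pi$ be the softmax output. The update of $U$ is $\eta$ times the batch mean of $(\mathbf y-\pi)h^\top$, so $\mathbf 1^\top U=0$ always. Therefore

$$\pi=\mathbf 1/q+Uh/q+O(|U|^2+\eta^{3/2}),$$

including the optional context term. One step gives

$$\begin{aligned}U^+-U&=\eta\xi_j-\tfrac\eta qU\hat G_j+O(\eta\rho^2),\\ (\theta^i)^+-\theta^i&=\eta\langle U,\partial\xi_j\rangle-\tfrac\eta{2q}\langle U^\top U,\partial\hat G_j\rangle+O(\eta\rho^3).\end{aligned}$$

Now let $(U,\theta)$ be the state at the start of a block, and evaluate all $\xi_j,\hat G_j$ at this $\theta$. Before step $j$, the readout is $U+\eta\sum_{l<j}\xi_l+O(\eta\rho)$ and the encoder is $\theta+O(\eta\rho)$. With $\Xi=\sum_j\xi_j$ and $\hat G=\sum_j\hat G_j$, the block increments are

$$\begin{aligned}\Delta U&=\eta\Xi-\tfrac\eta qU\hat G+O(\eta\rho^2),\\ \Delta\theta^i&=\eta\langle U,\partial\Xi\rangle+\eta^2\sum_{l<j}\langle\xi_l,\partial\xi_j\rangle-\tfrac\eta{2q}\langle U^\top U,\partial\hat G\rangle+O(\eta\rho^3).\end{aligned}$$

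Take expectations conditional on earlier blocks. We have $\mathbb E\Xi=\mathbb E\,\partial\Xi=0$ and $\mathbb E\hat G=LG$. A block contains $nL$ examples and $\alpha nL(L-1)$ ordered pairs of distinct examples from a common sequence. By (1),

$$\mathbb E[\Xi^\top\Xi]=L\gamma(\varepsilon G+\alpha B).$$

Two different steps share $\omega n$ sequences. Differentiate the trace of (1) and use the symmetry of the two positions. This gives $\mathbb E\langle\xi_l,\partial\xi_j\rangle=\omega\,\partial\beta/(2qn)$ for $l\ne j$. Consequently,

$$\mathbb E\Delta\theta^i=\tfrac\omega4L\gamma\eta^2\,\partial\beta-\tfrac{\eta L}{2q}\langle U^\top U,\partial G\rangle+O(\eta\rho^3),\tag{5}$$

$$\mathbb E\Delta(U^\top U)=-\tfrac{\eta L}q(GU^\top U+U^\top UG)+L\gamma\eta^2(\varepsilon G+\alpha B)+O(\eta\rho^3).\tag{6}$$

### B.3 The readout stays small

Suppose $\frac12\eta^{2/5}\le|U|\le\eta^{2/5}$. The trace of (6) gives $\mathbb E\Delta|U|^2\le-c\eta^{9/5}$, while the increment itself is $O(\eta^{7/5})$.

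An exit through $|U|>\eta^{2/5}$ requires $j\ge1$ consecutive blocks starting in this band over which $|U|^2$ gains at least $\frac12\eta^{4/5}$. The martingale part must then gain at least $\frac12\eta^{4/5}+cj\eta^{9/5}$, whose square is at least $2cj\eta^{13/5}$. Azuma's inequality bounds this probability by $\exp(-c'\eta^{-1/5})$. A union bound over the $O(\eta^{-4})$ possible stretches preserves this form.

### B.4 The corrector

Let $Y_i(\theta)$ solve $GY_i+Y_iG=\partial G$, and put $\chi^i=\frac12\langle U^\top U,Y_i(\theta)\rangle$. The map $X\mapsto GX+XG$ is self-adjoint, so

$$\langle GU^\top U+U^\top UG,Y_i\rangle=\langle U^\top U,\partial G\rangle,\qquad\langle\varepsilon G+\alpha B,Y_i\rangle=\langle\tfrac\varepsilon2I+\alpha S,\partial G\rangle.$$

The change in $Y_i$ contributes $O(\eta\rho^3)$ to $\Delta\chi^i$. Writing $F$ for the right side of (2), equations (5) and (6) yield

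$$\mathbb E\Delta(\theta-\chi)=L\gamma\eta^2F(\theta)+O(\eta^{11/5}).$$

Over $O(\eta^{-2})$ blocks, the errors sum to $O(\eta^{1/5})$. The martingale increments are $O(\eta^{7/5})$. By Azuma's inequality, their partial sums stay below $\eta^{1/5}$ except with probability $\exp(-c\eta^{-2/5})$.

Since $\chi=O(\eta^{4/5})$ and $F$ is locally Lipschitz, Gronwall's inequality gives $|\theta_N-\theta(t)|=O(\eta^{1/5})$. Thus the process does not stop before $T$. Within a block, parameters move by $O(\eta)$, which gives the bounds at all steps. ∎

**Proof of Corollary 4.2.** Let $G_\varphi,B_\varphi$ be the two moment matrices of $\varphi_\vartheta$. The $W$-coordinates of (2) read

$$\dot W=-(\tfrac\varepsilon2I+\alpha S)WG_\varphi+\tfrac\omega2WB_\varphi.\tag{7}$$

Multiply by $W^\top$, add the transpose, and use $GS+SG=B$. Integration gives the bound. ∎

## C Proofs of erasure

### C.1 Proof of useful lemma

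The following is a single-shift version of the argument of Penzl (2000).

**Lemma C.1.** In the whitened model, the eigenvalues $s_1\ge s_2\ge\cdots$ of $S_0$ satisfy $0\le s_{jr+1}\le\frac12e^{-4j/\kappa}$ whenever $0\le jr<k$, and $S_0\succeq0$.

*Proof.* We have $S_0=\int_0^\infty e^{-uG_0}B_0e^{-uG_0}\,du\succeq0$. If $S_0z=sz$, then $2s\,z^\top G_0z=z^\top B_0z\le z^\top G_0z$. Hence $\|S_0\|\le\frac12$.

Let $p$ be the geometric mean of the extreme eigenvalues of $G_0$, and put $A=(G_0-pI)(G_0+pI)^{-1}$. Then $\|A\|=\frac{\kappa-1}{\kappa+1}\le e^{-2/\kappa}$, and

$$S_0-AS_0A=2p\,(G_0+pI)^{-1}B_0(G_0+pI)^{-1}$$

has rank at most $r$. By telescoping, $S_0-A^jS_0A^j$ has rank at most $jr$. Thus $s_{jr+1}\le\|A\|^{2j}\|S_0\|$. ∎

### C.2 Proof of Theorem 4.3

The encoder is scale invariant, so (2) preserves $|W|=1$. On this sphere, $G=WW^\top$, $B=WMW^\top$ and $\operatorname{tr}(SG)=\beta/2$. Since $\operatorname{tr}G\equiv1$, equation (2) becomes

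$$\dot W=-\alpha SW+\tfrac\omega2WM+\tfrac{\alpha-\omega}2\,\beta W.\tag{8}$$

The right side vanishes in scattered order.

For row order, consider the path (3). Along it,

$$G=e^{-tS_0}G_0e^{-tS_0}/Z,\qquad B=e^{-tS_0}B_0e^{-tS_0}/Z.$$

Hence $GS_0+S_0G=B$, and uniqueness for the Lyapunov equation gives $S(t)=S_0$. Taking traces gives $\beta=2\operatorname{tr}(S_0G)=-Z'/Z$. Differentiating (3) now gives (8), so (3) is the solution.

**(a)** Let $g_i$ be the diagonal entries of $G_0$ in an orthonormal eigenbasis of $S_0$. Then $Z=\sum_ig_ie^{-2ts_i}$ is log-convex, so $\beta$ is nonincreasing.

**(b)** The eigenvalues of $G_0$ sum to one and lie in $[1/(k\kappa^2),\kappa^2/k]$. For every $t\ge1$, Lemma C.1 and comparison with an integral give

$$1-Z(t)\le\frac{\kappa^2r}k\sum_{j\ge0}\min\{1,te^{-4j/\kappa}\}\le\frac{\kappa^2r}k\Big(1+\frac\kappa4(1+\log t)\Big)\le\delta(t).\tag{9}$$

Also $\langle W(t),W_0\rangle=Z^{-1/2}\sum_ig_ie^{-ts_i}\ge\sqrt Z\ge Z$. Therefore

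$$\mathbb E|h_t-h_0|^2=|W(t)-W_0|^2\le2\delta(t).$$

Next, $\|S_0e^{-tS_0}\|\le1/(et)$ and $B_0=G_0S_0+S_0G_0$. When $\delta(t)\le\frac12$, we have $Z\ge\frac12$, so

$$\|B(t)\|\le\frac{2\|G_0\|}{etZ}\le\frac{2\kappa^2}{kt}.$$

The score bound follows from $w_\sigma\le kr\|B\|/(\sigma(q-1))$.

**(c)** Here $G_0=I/k$, so $S_0=kB_0/2$ and $e^{-tS_0}\to P$ exponentially. The limiting between-class covariance is a multiple of $PB_0P=0$. ∎

### C.3 Proof of Proposition 4.4

Again let $M$ be the between-class covariance of $\phi$. Equation (7) gives the scattered solution. In row order it reads $\dot W=-(\frac\varepsilon2I+S)W\Sigma$.

Since $B\preceq G\preceq WW^\top$, Corollary 4.2 gives

$$e^{-(1+\varepsilon)t}W_0W_0^\top\preceq WW^\top\preceq I.$$

The solution therefore exists for all time, with $0\prec G\preceq I$.

Let $Q\succeq0$ solve $\Sigma Q+Q\Sigma=M$. Proposition 3.2 gives $\operatorname{tr}Q=\frac12\operatorname{tr}(\Sigma^{-1}M)\le\frac{q-1}2$. Moreover,

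$$\frac d{dt}\operatorname{tr}(WQW^\top)=-\operatorname{tr}\big[(\tfrac\varepsilon2I+S)B\big]\le-2\operatorname{tr}(SGS).$$

Hence $\int_0^\infty\operatorname{tr}(SGS)\,dt\le(q-1)/4$. The first claim follows from $|B|^2\le4|GS|^2\le4\operatorname{tr}(SGS)$.

For the second, variation of constants gives

$$|W(t)-W^{\rm sc}(t)|\le\int_0^t|SW\Sigma|\,du\le\int_0^t\sqrt{\operatorname{tr}(SGS)}\,du.$$

Apply Cauchy–Schwarz. ∎

## D Proof of Theorem 4.5

By symmetry, the three gains remain equal to a common value $a$. Its update is $a^+=a+\eta a^2\hat g$, where $\hat g$ is the batch mean of $\langle\mathbf y-\pi,\psi\rangle$. This quantity is uniformly bounded. While $a\le1$, the gain stays positive for small $\eta$, and

$$1/a^+=1/a-\eta\hat g+O(\eta^2).\tag{10}$$

Below, $o(1)$ denotes convergence to zero in probability, uniformly over the steps considered.

### D.1 The plateau

Let $\tau$ be the first block boundary with $a\ge\sqrt\eta$. Until then, the head and its $W$-gradient are $O(\eta^{3/2})$. Apply Theorem 4.1 to the process whose head is switched off after $\tau$. On every bounded slow-time interval up to $\tau$, it shows that $W$ follows (2) and $U=o(1)$. In particular, $\mathcal L=\log q+o(1)$.

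By (1), $\mathbb E\langle\bar y_i,\psi_i\rangle=(i-1)\beta/q$. In each order, the sum of $\hat g$ over a block therefore has conditional mean $nL\gamma\beta/2+o(1)$. Multiply (10) by $2\eta/n$ and sum. The martingale part has variance $O(\eta^2)$, so Doob's inequality gives

$$\frac{2\eta}{na_N}=\Lambda-\int_0^{\gamma\eta^2N}\beta(t)\,dt+o(1).$$

The left side is positive, and it is $O(\sqrt\eta)$ at $\tau$. Also $\beta(t)>0$ for all $t$, by (3) in row order and by the monotonicity proved in Appendix E in column order. It follows that $\gamma\eta^2\tau\to t^*$. This proves the limit when $t^*=\infty$, and the lower bound otherwise.

### D.2 The transition

Suppose $t^*<\infty$ and put $W^*=W(t^*)$. Let $g$ be the population mean of $\langle\mathbf y-\pi,\psi\rangle$, averaged over positions. It is positive at $(U,W,a)=(0,W^*,0)$.

The softmax expansion gives $\nabla_U\mathcal L=UG/q+O(|U|^2+a^3)$ and $\nabla_W\mathcal L=O(|U|^2+a^3)$. Thus there are a fixed neighbourhood $\mathcal R$ of this point and a constant $g_1>0$ such that, for $a>0$ and $\mathbf 1^\top U=0$,

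$$g\ge g_1,\qquad\langle U,\nabla_U\mathcal L\rangle\ge c|U|^2-Ca^3,\qquad|\nabla_W\mathcal L|\le C(|U|^2+a^3).$$

Run from $\tau$ until $a$ reaches a small constant $a_1$, or the state leaves $\mathcal R$, or $J=\lceil2\eta^{-3/2}/(Lg_1)\rceil$ blocks have passed. Write $\sum'$ for $\eta L$ times the sum over completed blocks. Every smooth function $\Phi$ of the parameters satisfies

$$\Phi-\Phi_\tau=-{\sum}'\langle\nabla\Phi,\nabla\mathcal L\rangle+o(1).\tag{11}$$

Indeed, both the total Taylor error and the martingale variance are $O(\eta^2J)=O(\sqrt\eta)$.

Applying (11) to $a_Q^2$, to $|U|^2$ and to the entries of $W$ gives

$$\begin{aligned}2g_1{\sum}'a^3&\le a^2+o(1),\\ |U|^2+2c{\sum}'|U|^2&\le2C{\sum}'a^3+o(1),\\ |W-W^*|&\le C{\sum}'(|U|^2+a^3)+o(1).\end{aligned}$$

Hence $|U|^2+|W-W^*|\le C'a^2+o(1)$. For small enough $a_1$, the state does not leave $\mathcal R$. If all $J$ blocks passed, (10) would give $1/a\le\eta^{-1/2}-\eta Lg_1J+o(1)<0$, which is impossible. So the run ends with $a\ge a_1$, with probability tending to one.

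Finally, apply (11) to $a_Q^3$ and to $\mathcal L$, using $|\nabla\mathcal L|^2\ge3a^4g^2$. At the end of the run,

$$a_1^3\le3{\sum}'a^4g+o(1),\qquad\mathcal L\le\log q-3{\sum}'a^4g^2+o(1)\le\log q-g_1a_1^3+o(1).$$

The run takes slow time $O(\sqrt\eta)$. Therefore $\gamma\eta^2N_\ell\to t^*$ for every $\ell<g_1a_1^3$.

### D.3 The three consequences

**(a)** Scattered order has constant $\beta$. In row order, $\beta$ is nonincreasing and $\int_0^t\beta=-\log Z(t)$.

**(b)** We may assume $t^{\rm row}<\infty$. Since $t^{\rm row}\ge1$, inequality (9) gives $\delta(t^{\rm row})\ge1-e^{-\Lambda}\ge\Lambda/2$. Thus

$$5+\log t^{\rm row}\ge\frac{2k\beta(0)}{\kappa^3r}\,t^{\rm sc}.$$

Now use $(q-1)w_{\rm init}=\operatorname{tr}(B_0G_0^{-1})\le k\kappa^2\beta(0)$.

**(c)** When $\kappa=1$, the function $Z$ decreases strictly to $1-r_0/k$. It reaches $e^{-\Lambda}$ exactly when $\Lambda<\log\frac k{k-r_0}$. ∎

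## E Proof of Theorem 5.1

In column order, (8) reads $\dot W=-SW+\frac12WM$. Hence $\dot G=-(SG+GS)+B=0$, and the solution exists for all time. Since $WM=2\dot W+2SW$,

$$\dot\beta=2\langle\dot W,WM\rangle=4|\dot W|^2+2\langle S,\dot G\rangle=4|\dot W|^2\ge0.$$

The matrix $X=We^{-tM/2}$ satisfies $\dot X=-SX$, so its row space is constant. The row space of $W(t)$ is therefore $e^{tM/2}\operatorname{range}\Pi_0$.

Let the columns of $R$ be an orthonormal basis of $\operatorname{range}M$, so that $R^\top\Pi_0R\succeq p_0I$. For a unit vector $\mu\in\operatorname{range}M$, put

$$z=\Pi_0R(R^\top\Pi_0R)^{-1}R^\top e^{-tM/2}\mu.$$

Then $RR^\top z=e^{-tM/2}\mu$ and $|z|^2\le e^{-\nu t}/p_0$. The vector $e^{tM/2}z=\mu+(I-RR^\top)z$ lies in the row space of $W(t)$. Hence $|\mu-\Pi_t\mu|^2\le e^{-\nu t}/p_0$. Summing over eigenvectors of $M$, weighted by their eigenvalues, gives

$$\operatorname{tr}(\Pi_tM)\ge(1-e^{-\nu t}/p_0)\operatorname{tr}M.$$

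Since $G=G_0\succeq I/(k\kappa^2)$, we have $W^\top(G+\frac\sigma kI)^{-1}W\succeq\Pi_t/(1+\sigma\kappa^2)$. This proves the score bound.

Likewise $\beta(t)\ge\operatorname{tr}(\Pi_tM)/(k\kappa^2)$. For $t\ge\nu^{-1}\log(2/p_0)$, it follows that $\beta(t)\ge(q-1)w^*/(2k\kappa^2)$. Insert this in (4) and use

$$\Lambda=\beta(0)\,t^{\rm sc}\le\frac{\kappa^2(q-1)w_{\rm init}}{k}\,t^{\rm sc}$$

to obtain the bound on $t^{\rm col}$. ∎
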